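# The sharp range of degree normalization in degree-corrected stochastic block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Gulikers, Lelarge and Massoulié recover the communities of a degree-corrected stochastic block model from the matrix with entries $A_{uv}/(\widehat D_u\widehat D_v)$. We determine how sparse and how heterogeneous the graph may be, in the worst case over expected degree sequences with minimum $d\to\infty$ and average $\overline D$. As in their work, the communities have linear size and the block matrix is of constant order. For $d\ge\log n$, outside a sequence of windows of bounded width, the noise overtakes the weakest signal eigenvalue $\lambda$ exactly at $\overline D\sim\lambda d\,\Phi(n,d)$, for an explicit function $\Phi$. For $d\gg\log n$ this reads $d^2/\overline D\sim\lambda^{-1}\sqrt{2\log n/\log\log n}$. With inflated degrees, the matrix concentrates if and only if $\overline D\ll\max\{d^{3/2},\,d^2\sqrt{\log\log n/\log n}\}$. With arbitrary edge weights, the limit is $\overline D\ll d^2$. All lower bounds come from one example, which exists for every block matrix with constant row averages when $\overline D$ is at most a small multiple of $n$.*

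## 1 Introduction

The degrees in a real network often span several orders of magnitude. The degree-corrected stochastic block model (DC-SBM) [12] accounts for this by giving each vertex a weight as well as a community. The weights are a nuisance for spectral clustering, because they enter the leading eigenvectors of both the adjacency matrix and the normalized Laplacian.

Gulikers, Lelarge and Massoulié [9] remove them by dividing each entry of the adjacency matrix by the degrees of both endpoints. They prove that the resulting matrix $\widehat H$ concentrates around a matrix that is constant on blocks. In terms of the minimum expected degree $d$ and the average $\overline D$, they need $d\ge C\log n$ for a large constant $C$, and $d^2/\overline D=\Omega(\log n)$. When $d$ is of order $\log n$, they also bound the largest weight. For sparser graphs they propose inflating the degrees, and leave the analysis open.

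This paper finds the limits of that approach, for communities of linear size and $d\to\infty$. Put $\ell=\log n/\log\log n$. The table gives the exact range in which concentration holds for all degree sequences.

| Edge weights | Range |
|---|---|
| Those of $\widehat H$ (outside the windows excluded by (3.2)) | $\overline D\ll d\,\Phi(n,d)$ |
| The best non-increasing function of the two endpoint degrees | $\overline D\ll\max\{d^{3/2},\,d^2/\sqrt\ell\}$ |
| The best arbitrary weights | $\overline D\ll d^2$ |

The function $\Phi$ is defined in (3.1). The second range is attained by inflating the degrees, and the third by also deleting a few rows and columns. Both constructions take $d$ as input. For $\widehat H$ itself we also obtain the sharp constant at which the leading eigenvectors stop working.

Section 2 describes the model and Section 3 states the results. Section 4 compares them with the literature. Section 5 lists the auxiliary lemmas and derives the theorems on $\widehat H$ from them. Section 6 collects standard tools, Section 7 contains the remaining proofs, and Section 8 raises two questions.

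## 2 Model and notations

The set $V=\{1,\dots,n\}$ is divided into $K$ communities of sizes $\alpha_in$, where $K$ and the $\alpha_i>0$ are fixed. Vertex $u$ has community $\sigma_u$ and weight $D_u$, and $\overline D$ is the average weight. Distinct vertices are joined independently with probability
$$p_{uv}=\frac{D_uD_v}{n\overline D}B_{\sigma_u\sigma_v}\le1,$$
where $B$ is symmetric and non-negative. We write $A$ for the adjacency matrix and $\widehat D_u$ for the degree of $u$.

We normalize the parameters so that $\sum_{v\in V}p_{uv}=D_u$, the term $v=u$ included. Thus $D_u-1\le\mathbb E\widehat D_u\le D_u$. Every DC-SBM can be written this way, by rescaling the weights in each community together with the corresponding row and column of $B$.

We therefore let $B$ depend on $n$. We assume that it has constant rank $L$ and converges to a matrix of rank $L$ with pairwise distinct rows. Distinctness is the identifiability condition of [9] in this normalization. Let $b\ge1$ bound the entries of $B$.

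Throughout, $d=d(n)\to\infty$ is a lower bound for the weights, and
$$R=\frac{\overline D}{d}\ge1,\qquad \kappa=\frac{d^2}{\overline D}\le d,\qquad \ell=\frac{\log n}{\log\log n}.$$
Writing $\vee$ for the maximum, define
$$\widehat H^{\tau}_{uv}=\frac{A_{uv}}{(\widehat D_u\vee\tau)(\widehat D_v\vee\tau)},\qquad \widehat H=\widehat H^1,\qquad P_{uv}=\frac{B_{\sigma_u\sigma_v}}{n\overline D}.$$
The non-zero eigenvalues of $\overline DP$ are those of $(B_{ij}\alpha_j)_{i,j}$. Let $\lambda>0$ be the limit of their smallest modulus.

The spectral radius of a symmetric matrix $M$ is $\rho(M)$. The matrix $M_U$ is obtained by setting the rows and columns outside $U$ to zero. A matrix is *block-constant* if its $(u,v)$ entry depends only on $(\sigma_u,\sigma_v)$. We write w.h.p. for "with probability tending to one".

Let $\widehat x_1,\widehat x_2,\dots$ be orthonormal eigenvectors of a matrix, ordered by decreasing modulus of the eigenvalue. Its *embedding* is $\widehat z_u=(\widehat x_1(u),\dots,\widehat x_L(u))$. The embedding is *consistent* if
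$$\frac1n\sum_u\|\sqrt n\,\widehat z_u-t_{\sigma_u}\|^2=o_P(1)$$
for random vectors $t_1,\dots,t_K$ whose mutual distances w.h.p. exceed a positive constant. Any constant-factor approximation of $K$-means then misclassifies $o_P(n)$ vertices [16, Lemma 5.3].

**The two-level model.** Fix any $B$ with distinct rows and $\sum_jB_{ij}\alpha_j=1$ for all $i$. Let $d\le\overline D\le n/(8b)$, and let the community sizes be even. In each community, half of the vertices are *light*, with weight $d$. The others are *heavy*, with weight $2\overline D-d$. This model obeys our normalization and has $p_{uv}\le1/2$. For $\overline D=d$ it is an ordinary stochastic block model.

## 3 Main Results

Put $h(x)=1-x+x\log x$. Let $I(j)=d\,h(j/d)$ for $j\le d$, and $I(j)=0$ for $j>d$. Let
$$J(j,k)=I(j)+\tfrac12k\log k .$$
Call a pair of integers $1\le k\le j$ *admissible* if $J(j,k)\le\log n$, and define
$$\Phi=\Phi(n,d)=\min\big\{j/\sqrt k:\ (j,k)\text{ admissible}\big\}.\tag{3.1}$$
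This function jumps when the minimum degree of the graph passes from one bounded value to the next. In the first two theorems we exclude these jumps by assuming
$$|d-\log n-i\log\log n|\to\infty\quad\text{for every fixed integer }i\ge1.\tag{3.2}$$

**Theorem 3.1.** *Assume (3.2) and fix $\Lambda>0$.*

*(a) If $d\ge\log n$ and $\overline D\le\Lambda d\,\Phi$, then every DC-SBM satisfies $\overline D\rho(\widehat H-P)\le\Lambda+o_P(1)$.*

*(b) If $\overline D\ge\Lambda d\,\Phi$, then the two-level model satisfies $\overline D\rho(\widehat H-P)\ge\Lambda-o_P(1)$. Moreover, for each fixed $m$, the matrix $\overline D\widehat H$ has at least $m$ eigenvalues of modulus at least $\Lambda-o_P(1)$.*

The eigenvectors undergo a transition at $\Lambda=\lambda$.

**Theorem 3.2.** *(a) In the setting of Theorem 3.1(a), if $\Lambda<\lambda$, the embedding of $\widehat H$ is consistent.*

*(b) In the setting of Theorem 3.1(b), let $\Lambda>\lambda$. Then $\langle\widehat x_i,\xi\rangle=o_P(1)$ for each fixed $i$ and each unit eigenvector $\xi$ of $\overline DP$ whose eigenvalue has modulus in $(0,\Lambda)$. If $K=2$, the embedding collapses to a single point: for some random vector $t$,*
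$$\frac1n\sum_u\|\sqrt n\,\widehat z_u-t\|=o_P(1).$$

The following values of $\Phi$ are derived in Section 7.3. In the third and fourth rows, $T=\log^an/\log\log n$.

| $d$ | $\Phi$, up to a factor $1+o(1)$ |
|---|---|
| $d\gg\log n$ | $d/\sqrt{2\ell}$ |
| $c\log n$, with $c>1$ | $(d/\sqrt{2\ell})\min\{x/\sqrt{1-ch(x)}:\ x\le1,\ ch(x)<1\}$ |
| $\log n+\log^an$, with $\frac12\le a<1$ | $\sqrt{2aT}/(1-a)$ |
| $\log n+\log^an$, with $0<a\le\frac12$ | $\sqrt{2T/(2-3a)}$ |
| $\log n+c\log\log n$, with $c>0$ not an integer | $\sqrt{\lceil c\rceil}$ |

In particular, $\widehat H$ concentrates as soon as $d\ge(1+\epsilon)\log n$ and $d^2/\overline D\gg\sqrt\ell$. No further bound on the largest weight is needed, and the order $\sqrt\ell$ cannot be lowered.

The last row is of interest even without heterogeneity. Take two communities and $\overline D=d=\log n+c\log\log n$, where neither $c>0$ nor $\lambda^{-2}$ is an integer. The embedding is consistent if $c>\lfloor\lambda^{-2}\rfloor$ and collapses if $c<\lfloor\lambda^{-2}\rfloor$.

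The next theorem answers the question on inflated degrees in [9, Section 8.3]. It allows $d$ to grow arbitrarily slowly.

**Theorem 3.3.** *(a) If $\overline D\ll\max\{d^{3/2},d^2/\sqrt\ell\}$, then every DC-SBM satisfies $\overline D\rho(\widehat H^d-P)=o_P(1)$, and the embedding of $\widehat H^d$ is consistent.*

*(b) If $\overline D=\Omega(\max\{d^{3/2},d^2/\sqrt\ell\})$, there is $c>0$ such that the following holds w.h.p. in the two-level model. For every symmetric function $F\ge0$ that is non-increasing in each argument, and every block-constant symmetric $P'$, the matrix $M_{uv}=A_{uv}F(\widehat D_u,\widehat D_v)$ satisfies $\rho(M-P')\ge c\rho(P')$.*

Weights that use more than the endpoint degrees go further. Let $\widehat D_{\rm av}$ be the observed average degree.

**Theorem 3.4.** *(a) Let $U=\{u:\sum_v\widehat H^d_{uv}\le d\,\widehat D_{\rm av}^{-3/2}\}$. If $\overline D\ll d^2$, then every DC-SBM satisfies $\overline D\rho(\widehat H^d_U-P)=o_P(1)$, and the embedding of $\widehat H^d_U$ is consistent.*

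*(b) If $\overline D=\Omega(d^2)$, there is $c>0$ such that the following holds w.h.p. in the two-level model. For every symmetric $M$ that vanishes on pairs of distinct non-adjacent vertices, and every block-constant symmetric $P'$, we have $\rho(M-P')\ge c\rho(P')$.*

In these two lower bounds, $F$, $M$ and $P'$ may depend on the graph and on all hidden parameters.

## 4 Discussion

### 4.1 Degree-normalized adjacency matrix

The closest results are those of [9] and of Coja-Oghlan and Lanka [5]. The latter use $\widehat H$ after removing vertices of low degree. They allow bounded degrees, which we do not, but require $d\ge\epsilon\overline D$. For $d\to\infty$, Theorem 3.4 extends the range from $\overline D=O(d)$ in [5] and $\overline D=O(d^2/\log n)$ in [9] to the optimal $\overline D=o(d^2)$.

Later work compares normalizations by different powers of the degrees. Ali and Couillet [1] do so for dense graphs. Park and Hao [17] prove central limit theorems when the expected degrees are comparable and much larger than $\log^2n$. Jin, Ke and Luo [11] and Ke and Wang [13] explain through variance calculations why the normalization in $\widehat H$ is sensitive to light vertices. We know of no earlier determination of the range in which $\widehat H$ concentrates. The first two thresholds in the table of Section 1 are set by rare vertices, so variances do not detect them.

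### 4.2 Adjacency matrix

Stars are known to govern the extreme adjacency eigenvalues of sparse random graphs, by Krivelevich and Sudakov [14] and by Benaych-Georges, Bordenave and Knowles [2]. Proposition 1.9 of [2] shows that the signal of a block model emerges from these eigenvalues at mean degree of order $\sqrt\ell$. That scale, and the idea of splitting off a union of disjoint stars, come from those papers.

For $\widehat H$, the entries of a star depend on the random degrees. The worst vertex combines two rare events: its degree is too small, and too many of its neighbours are light. The function $\Phi$ records the trade-off between them.

### 4.3 Regularization

Inflating degrees in the Laplacian goes back to [4, 18]. Deleting heavy rows goes back at least to Feige and Ofek [6], and is developed by Le, Levina and Vershynin [15], whose bounds involve $n\max p_{uv}$. We borrow from [15] the idea of splitting exceptional edges into a part with small row sums and a part with small column sums.

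Theorem 3.3(b) covers the weights $(\widehat D_u+\tau)^{-a}(\widehat D_v+\tau)^{-a}$ for all $a,\tau\ge0$. It also covers the weights $1/\max\{\widehat D_u\widehat D_v,\tau\}$ that [9] tests on real data.

### 4.4 Interpretation of the conditions

Consider a light vertex of degree $j$ with $k$ light neighbours of typical degree. These neighbours contribute about $R\sqrt k/j$ to the norm of its row in $\overline D\widehat H$. Having degree $j$ costs a probability factor $e^{-I(j)}$. Having $k$ light neighbours costs a further factor of roughly $(j/Rk)^k$, which is $k^{-k/2}e^{O(k)}$ when the row norm is of order one. So $R/\Phi$ is the largest such norm that one expects to see among $n$ vertices.

Our lower bounds concern concentration and the leading eigenvectors. They are not impossibility results for community detection, for which see [8]. Theorem 3.2 treats the version of the method in which $L$ is given [9, Remark 3.2]. In the regime of Theorem 3.1(b), the estimate of $L$ in [9, Algorithm 1] tends to infinity in probability.

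## 5 Outline of proof of main theorems

We work with $X=\overline D\widehat H$, $X^d=\overline D\widehat H^d$ and $Q=\overline DP$. Put
$$Y_{uv}=w_{uv}A_{uv},\qquad w_{uv}=\frac{\overline D}{D_uD_v}\le\frac1\kappa,\qquad y_u=\sum_vY_{uv}.$$
Then $\mathbb EY_{uv}=Q_{uv}\le b/n$ for $u\ne v$. Let $\gamma_u=D_u/(\widehat D_u\vee1)$ and $\gamma^d_u=D_u/(\widehat D_u\vee d)$, so that
$$X_{uv}=\gamma_u\gamma_vY_{uv},\qquad X^d_{uv}=\gamma^d_u\gamma^d_vY_{uv}\le X_{uv}.$$

Call $u$ *low* if $\widehat D_u<D_u/2$. Let $\mathcal E$ be the set of vertices that are low or have $y_u>6b$, and let $W=V\setminus\mathcal E$. The first three lemmas need no logarithmic lower bound on $d$.

**Lemma 5.1.** *If $\kappa\to\infty$, then $|\mathcal E|\le n\kappa^{-4}$ w.h.p., and both $\rho(X_W-Q)$ and $\rho(X^d_W-Q)$ are $o_P(1)$.*

**Lemma 5.2.** *We have $\mathbb E\|X\mathbf 1\|^2=O(n+n/\kappa)$. If $\kappa\to\infty$, then $\max_{\|f\|_\infty\le1}\|(X-Q)f\|=o_P(\sqrt n)$.*

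**Lemma 5.3.** *Let $\kappa\to\infty$. W.h.p., for all $U\subset V$ and $\Delta\le\kappa$ such that the row sums of $X^d_U$ are at most $\Delta$,*
$$\rho(X^d_U-Q_U)\le6\sqrt{\Delta/\kappa}+\rho(X^d_W-Q).$$

From these we deduce that the noise in $X$ is essentially a union of stars.

**Lemma 5.4.** *Let $d\ge\log n$ and $\kappa=\Omega(\sqrt\ell)$, and fix $\epsilon\in(0,1/4)$. W.h.p. the graph contains vertex-disjoint stars, whose leaves all satisfy $\gamma_v\le1+\epsilon$, such that the restriction $N$ of $X$ to their edges obeys $\rho(X-Q-N)\le C\sqrt\epsilon$. The constant $C$ depends only on $b$.*

The norms of the stars are controlled by a joint tail bound, together with a stability property of (3.1).

**Lemma 5.5.** *Fix $u$ and numbers $\theta_v\in[0,1]$ with $\sum_{v\ne u}p_{uv}\theta_v\le\beta D_u/R$. For all $j>0$, $s\ge0$ and $z\ge1$,*
$$\mathbb P\Big(\widehat D_u\le j,\ \sum_vA_{uv}\theta_v\ge s\Big)\le z^{-s}\exp\big(1-I(j)+\beta zj/R\big).$$

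**Lemma 5.6.** *Assume (3.2) and fix $\epsilon>0$. There is a sequence $C_n\to\infty$ such that, for large $n$:*

*(i) all integers $1\le k\le j$ with $j/\sqrt k\le\Phi/(1+\epsilon)$ satisfy $J(j,k)\ge\log n+C_nk$;*

*(ii) some integers $1\le k\le j$ with $k\le\min\{d,\log n\}$ and $j/\sqrt k\le(1+\epsilon)\Phi$ satisfy*
$$J(j,k)\le\log n-C_nk-\log\min\{j,\log n\}.$$

The last lemma produces stars in the two-level model. Fix $m$ and disjoint sets $G_1,\dots,G_m$, each containing $\lfloor\alpha_in/(2m)\rfloor$ light vertices of every community $i$. Let $G$ be one of these sets. For a light vertex $u$, let $\mathcal S_u(j,k)$ be the event that $\widehat D_u\le j$ and that $u$ has exactly $k$ light neighbours, all in $G$. Let $q(j,k)$ be the minimum of its probability over $u$ and $G$. Put $\pi(j)=e^{-d}d^j/j!$ and $d_+=d+10\sqrt d$.

**Lemma 5.7.** *For large $n$ and positive integers $j,k$,*
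$$q(j,k)\ge\tfrac12\pi(j)e^{-j/R}\Big(\frac j{2mRk}\Big)^k\qquad\text{if }k\le j\le d\le\log^2n,\tag{5.1}$$
$$q(d_+,k)\ge\frac{e^{-\kappa}}{8\min\{\sqrt d,\log n\}}\Big(\frac\kappa{3mk}\Big)^k\qquad\text{if }k\le\min\{d,\log n\},\ \kappa\le\log n.\tag{5.2}$$
*Suppose that $nq(j,k)\to\infty$, where $j$ may now be real, and fix $\epsilon>0$. Then w.h.p. some $u$ satisfies $\mathcal S_u(j,k)$ and has at least $(1-\epsilon)k$ light neighbours of degree at most $(1+\epsilon)d$. If also $k\to\infty$, then w.h.p. some $u$ satisfies $\mathcal S_u(j,k)$ and has at least $k/2$ light neighbours of degree at most $d_+$.*

Whenever a proof distinguishes asymptotic regimes, we pass to a subsequence on which one of them holds.

**Proof of Theorem 3.1(a).** The pair $(\lceil d\rceil,\lfloor\ell\rfloor)$ is admissible. Hence $\Phi\le2d/\sqrt\ell$ and $\kappa=d/R\ge\sqrt\ell/(2\Lambda)$, so Lemma 5.4 applies.

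Put $\theta_v=d/D_v$ and $\Sigma_u=\sum_vA_{uv}\theta_v$. The spectral radius of a weighted star is the Euclidean norm of its edge weights. Since $\theta_v^2\le\theta_v$,
$$\rho(N)\le(1+\epsilon)\max_{u:\widehat D_u\ge1}\frac{R\sqrt{\Sigma_u}}{\widehat D_u}.$$
Suppose that the ratio at $u$ exceeds $(1+\epsilon)\Lambda$. Then $k=\lceil\Sigma_u\rceil$ satisfies
$$1\le k\le\widehat D_u\le j_k:=\Big\lfloor\frac{R\sqrt k}{(1+\epsilon)\Lambda}\Big\rfloor,\qquad \frac{j_k}{\sqrt k}\le\frac\Phi{1+\epsilon}.$$
Apply Lemma 5.5 with $\beta=b$, $s=k-1$ and $z=\sqrt k$, and then Lemma 5.6(i). For given $u$ and $k$, the probability of this event is at most
$$\exp\big(-J(j_k,k)+(2+b/\Lambda)k\big)\le n^{-1}e^{-(C_n-2-b/\Lambda)k}.$$
The sum over $u$ and $k$ tends to zero. So $\rho(X-Q)\le(1+\epsilon)^2\Lambda+C\sqrt\epsilon$ w.h.p., and $\epsilon$ is arbitrary. ∎

**Proof of Theorem 3.1(b).** Fix a small $\epsilon>0$ and take $(j,k)$ from Lemma 5.6(ii). Put $\Lambda'=\Lambda/(1+\epsilon)$ and $j^*=\lfloor R\sqrt k/\Lambda'\rfloor$. Since $R\ge\Lambda\Phi$, we have $j^*\ge j$.

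*Case 1: $j^*\le d\le\log^2n$.* Here $j^*/R\asymp\sqrt k$, and $\pi(j^*)\ge\pi(j)\ge e^{-I(j)}/(e\sqrt j)$. Also $\sqrt j\le\min\{j,\log n\}$. By (5.1),
$$nq(j^*,k)\ge nj^{-1/2}e^{-J(j,k)-O(k)}\to\infty.$$
Lemma 5.7 gives w.h.p. a row of $X$ whose restriction to the light columns is supported in $G$ and has norm at least
$$\frac{\overline D\sqrt{(1-\epsilon)k}}{j^*(1+\epsilon)d}\ge(1-O(\epsilon))\Lambda .$$

*Case 2: $j^*>d$ or $d>\log^2n$.* We have $j^*\ge(1-\epsilon)d$. In the second alternative this follows from $I(j)\le\log n$, because $I(j)\ge(d-j)^2/(2d)$ for $j\le d$. Consequently
$$k^*:=\big\lceil((1-\epsilon)\Lambda'\kappa)^2\big\rceil\le k .$$
In particular $\kappa=O(\sqrt{\log n})$, and (5.2) applies to $k^*$.

If $k^*=1$, then $\kappa=O(1)$ and $nq(d_+,1)=\Omega(n\kappa/\sqrt d)\to\infty$, since $n\kappa\ge d^2$. If $k^*\ge2$, then $\kappa\asymp\sqrt{k^*}$, and
$$nq(d_+,k^*)\ge\frac n{8\log n}\exp\big(-\tfrac12k\log k-O(k)\big).$$
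This is $n^{1-o(1)}$ when $k\le\sqrt{\log n}$. Otherwise it is at least $e^k/(8\log n)\to\infty$, by Lemma 5.6(ii). So we again obtain a row as in Case 1, now with norm at least $(1-O(\epsilon))\sqrt{k^*}/\kappa\ge(1-O(\epsilon))\Lambda$.

Do this for $G=G_1,\dots,G_m$. The $m$ restricted rows have disjoint supports. Hence a submatrix of $X$, and therefore $X$ itself, has $m$ singular values at least $(1-O(\epsilon))\Lambda$. Taking $m>\operatorname{rank}Q$ gives the bound on $\rho(X-Q)$. ∎

**Proof of Theorem 3.2.** Let $\Pi$ be the orthogonal projection on the range of $Q$. Unit vectors in this range are constant on communities, so their entries are $O(n^{-1/2})$. If $\kappa\to\infty$, Lemma 5.2 therefore gives
$$\|(X-Q)\Pi\|=o_P(1).\tag{5.3}$$

(a) Here $\kappa\to\infty$. By (5.3), $X$ is within $o_P(1)$ in norm of $Q+\Pi^\perp(X-Q)\Pi^\perp$. By Weyl's inequality, the first $L$ eigenvalues $\mu_i$ of $X$ have modulus at least $\lambda-o_P(1)$. Projecting the eigenvalue equation by $\Pi^\perp$ and using Theorem 3.1(a) gives
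$$|\mu_i|\,\|\Pi^\perp\widehat x_i\|\le\Lambda\|\Pi^\perp\widehat x_i\|+o_P(1).$$
Hence $\|\Pi^\perp\widehat x_i\|=o_P(1)$ for $i\le L$, and the vectors $\Pi\widehat x_i$ form an asymptotically orthonormal basis of the range of $Q$.

Put $t_{\sigma_u}=\sqrt n\,((\Pi\widehat x_i)(u))_{i\le L}$. Then $\frac1n\sum_u\|\sqrt n\,\widehat z_u-t_{\sigma_u}\|^2=o_P(1)$, and
$$\|t_{\sigma_u}-t_{\sigma_v}\|=(1+o_P(1))\sqrt n\,\|\Pi(e_u-e_v)\|\ge(1+o_P(1))\frac{\sqrt n}b\|Q(e_u-e_v)\|.$$
For $\sigma_u\ne\sigma_v$ this is bounded away from zero, because the limit of $B$ has distinct rows.

(b) Let $x=\widehat x_i$ have eigenvalue $\mu$ for $X$. Theorem 3.1(b) gives $|\mu|\ge\Lambda-o_P(1)$.

Suppose first that $\kappa\to\infty$. If $Q\xi=\nu\xi$ with $0<|\nu|<\Lambda$, then
$$(\mu-\nu)\langle x,\xi\rangle=\langle x,(X-Q)\xi\rangle=o_P(1)$$
by (5.3). This proves the first claim.

For $K=2$, the range of $Q$ is spanned by $\mathbf 1$, with eigenvalue $1$, and an orthogonal eigenvector with eigenvalue $\pm\lambda$. So $Qx$ is within $o_P(1)$ of a constant vector. By duality, Lemma 5.2 gives $\|\mu x-Qx\|_1=o_P(\sqrt n)$. Thus $x$ is within $o_P(\sqrt n)$ of a constant vector in $\ell_1$, which is the second claim.

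Suppose now that $\kappa$ is bounded. The pair $(\lceil d\rceil,k)$ is eventually admissible for each fixed $k$, so $R/\Phi\to\infty$. Theorem 3.1(b) then gives $|\mu|\to\infty$ in probability. Its proof, with (5.2) applied to $k=1$, also gives $|\mu|\ge1/(2\kappa)$ w.h.p. Hence $\mu^2/(1+1/\kappa)\to\infty$ in probability. By Lemma 5.2,
$$\|x\|_1=\|Xx\|_1/|\mu|\le\|X\mathbf 1\|/|\mu|=o_P(\sqrt n),$$
and both claims follow. ∎

The proof of part (a) also shows that any symmetric $M$ with $\overline D\rho(M-P)=o_P(1)$ has a consistent embedding.

## 6 Algebraic and Probabilistic Preliminaries

**Lemma 6.1** (Bilu and Linial [3, Lemma 3.3]). *Let $M$ be symmetric with zero diagonal and rows of $\ell_1$-norm at most $r$. Let $0<a\le r$, and suppose that $|\mathbf 1_S^TM\mathbf 1_T|\le a\sqrt{|S||T|}$ for all disjoint $S,T$. Then $\rho(M)=O(a(1+\log(r/a)))$.*

**Lemma 6.2.** *Let $M$ be symmetric and non-negative, with zero diagonal and row sums at most $\Delta$. If $\sum_{\{u,v\}\subset S}M_{uv}\le a|S|$ for all $S$, then $\rho(M)\le2\sqrt{2a\Delta}$.*

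*Proof.* Every non-empty $S$ contains a vertex $u$ with $\sum_{v\in S}M_{uv}\le2a$. Removing such vertices one at a time gives $M=M_1+M_1^T$, where $M_1\ge0$ has row sums at most $2a$ and column sums at most $\Delta$. Schur's test gives $\|M_1\|\le\sqrt{2a\Delta}$. ∎

**Lemma 6.3** (Chernoff and Bennett). *Let $Z$ be a sum of independent $[0,1]$-valued variables. If $\mathbb EZ\le\mu$ and $t>0$, then*
$$\mathbb P(Z\ge t)\le(e\mu/t)^t,\qquad\mathbb P(|Z-\mathbb EZ|\ge t)\le2\exp\big(-\tfrac t2\log(1+t/\mu)\big).$$
*If $\mathbb EZ\ge D-s$ with $s\ge0$, then $\mathbb P(Z\le xD)\le e^{s-Dh(x)}$ for $0<x\le1$.*

**Lemma 6.4** (matrix Bernstein inequality [19]). *Let $M$ be a symmetric $n\times n$ matrix with zero diagonal. Suppose that its entries above the diagonal are independent, centred and bounded by $a$ in modulus, and that the variances in each row sum to at most $v$. Then $\mathbb P(\rho(M)\ge t)\le2n\exp(-t^2/(2v+2at/3))$.*

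**Lemma 6.5.** *For $u\in S$, let $\mathcal A_u$ be an event determined by the edges at $u$, and let $Z$ count those that occur. Then*
$$\mathbb P\Big(\bigcap_{u\in S}\mathcal A_u\Big)\le\prod_{u\in S}\mathbb P(\mathcal A_u)^{1/2},\qquad\mathbb P(Z\le\mathbb EZ/4)\le e^{-\mathbb EZ/6}.$$

*Proof.* Finner's inequality [7] states that $\mathbb E\prod f_u\le\prod(\mathbb Ef_u^2)^{1/2}$ for non-negative functions of independent variables, provided that each variable enters at most two of the functions. Taking indicators gives the first bound. Taking $f_u=\exp(-\mathbb 1_{\mathcal A_u})$ gives $\mathbb Ee^{-Z}\le\exp(-(1-e^{-2})\mathbb EZ/2)$, and Markov's inequality gives the second bound. ∎

We also use Harris' inequality [10]: an increasing and a decreasing event are negatively correlated.

## 7 Proofs

By Lemma 6.3, for large $n$ and all $u$,
$$\mathbb P(u\text{ is low})\le e^{-D_u/10},\qquad\mathbb P(y_u>5b)\le e^{-\kappa}.\tag{7.1}$$
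If a symmetric matrix $M$ has entries in $[0,b/n]$, the Frobenius norm gives
$$\rho(M-M_U)\le b\sqrt{2|V\setminus U|/n}.\tag{7.2}$$

**Proof of Lemma 5.1.** Since $D_u\ge\kappa$, (7.1) gives $\mathbb E|\mathcal E|\le2ne^{-\kappa/10}$. The first claim follows by Markov's inequality.

The rows of $M=(Y-\mathbb EY)_W$ have $\ell_1$-norm at most $7b$. Fix $a\in(0,1)$. We verify the hypothesis of Lemma 6.1 for disjoint $S,T\subset W$ of sizes $s\le t$.

If $s\le(a/7b)^2t$, then $|\mathbf 1_S^TM\mathbf 1_T|\le7bs\le a\sqrt{st}$. Otherwise it suffices to have $|\mathbf 1_S^T(Y-\mathbb EY)\mathbf 1_T|\le a't$, where $a'=a^2/(7b)$. For fixed disjoint sets, $\kappa\mathbf 1_S^TY\mathbf 1_T$ is a sum of independent $[0,1]$-valued variables with mean at most $b\kappa t^2/n$. So the probability that some disjoint $S,T\subset V$ with $s\le t$ violate this bound is at most
$$\sum_{t=1}^n2\Big(\frac{en}t\Big)^{2t}\exp\Big(-\frac{a'\kappa t}2\log\Big(1+\frac{a'n}{bt}\Big)\Big).$$
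This tends to zero, because $\kappa\to\infty$ and $\log(1+a'x/b)/\log(ex)$ is bounded away from zero for $x\ge1$. As $a$ is arbitrary, $\rho(M)=o_P(1)$.

Let $g_u=\gamma_u\mathbb 1_{u\in W}$ and $\Gamma_0=\operatorname{diag}(g)$. Then $0\le g_u\le2$, and $g_u\to1$ in probability uniformly in $u$. Hence $\|g-\mathbf 1\|=o_P(\sqrt n)$, and
$$\rho(\Gamma_0Q\Gamma_0-Q)\le\frac bn\|gg^T-\mathbf 1\mathbf 1^T\|_F=o_P(1).$$
Finally, $X_W=\Gamma_0M\Gamma_0+\Gamma_0(\mathbb EY)\Gamma_0$ and $\rho(\mathbb EY-Q)\le b/n$. The same argument applies with $\gamma^d$ in place of $\gamma$. ∎

**Proof of Lemma 5.2.** By (7.1), $\mathbb E\gamma_u^8\le2^8+D_u^8e^{-D_u/10}=O(1)$. Forcing edges to be present can only decrease each $\gamma_u$. Conditioning on $A_{uv}=A_{uv'}=1$ and using Hölder's inequality, we obtain for every event $\mathcal B$
$$\mathbb E[X_{uv}X_{uv'}\mathbb 1_{\mathcal B}]\le C\,\mathbb E[Y_{uv}Y_{uv'}]\ \mathbb P(\mathcal B\mid A_{uv}=A_{uv'}=1)^{1/2}.$$
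Here $v=v'$ is allowed. Since $\sum_{v,v'}\mathbb E[Y_{uv}Y_{uv'}]=\mathbb Ey_u^2\le b^2+b/\kappa$, the first claim follows.

Now let $\kappa\to\infty$ and take $\mathcal B=\{u\in\mathcal E\text{ or }v\in\mathcal E\}$. The two forced edges add at most $2/\kappa$ to $y_u$ and to $y_v$. By (7.1), the conditional probability of $\mathcal B$ is uniformly $o(1)$. Thus $\mathbb E\|(X-X_W)\mathbf 1\|^2=o(n)$. The matrix $X-X_W$ is non-negative, so $\|(X-X_W)f\|\le\|(X-X_W)\mathbf 1\|$ whenever $\|f\|_\infty\le1$. Lemma 5.1 handles $X_W-Q$. ∎

**Proof of Lemma 5.3.** We first show that w.h.p.
$$\sum_{\{u,v\}\subset S}X^d_{uv}\le\frac{4|S|}\kappa\qquad\text{whenever }|S|\le n/\kappa^2.\tag{7.3}$$
Fix $S$ of size $s\ge1$ and a subset $S_0\subset S$. Put $g_u=D_u/d$ on $S_0$ and $g_u=\min\{2,D_u/d\}$ on $S\setminus S_0$. If $S_0$ is the set of low vertices of $S$, then $\gamma^d_u\le g_u$ on $S$. Define
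$$Z=\kappa\sum_{\{u,v\}\subset S}g_ug_vY_{uv},\qquad z=\frac1{sd}\sum_{u\in S_0}D_u .$$
The variable $Z$ is a sum of independent $[0,1]$-valued terms, and
$$\mathbb EZ\le\frac{b\kappa}{2n}s^2(2+z)^2\le\frac{2b\kappa s^2}ne^z.$$
By Lemma 6.5 and (7.1), all vertices of $S_0$ are low with probability at most $e^{-szd/20}$. This event is decreasing, while $\{Z\ge4s\}$ is increasing. By Harris' inequality and Lemma 6.3, both occur with probability at most
$$\Big(\frac{eb\kappa s}{2n}\Big)^{4s}e^{4sz-szd/20}\le\Big(\frac{eb\kappa s}{2n}\Big)^{4s},$$
once $d\ge80$. There are at most $(2en/s)^s$ choices of $(S,S_0)$. Hence (7.3) fails with probability at most
$$\sum_{1\le s\le n/\kappa^2}\big(C\kappa^4(s/n)^3\big)^s\le\sum_{s\ge1}(C\kappa^{-2})^s\to0.$$

Let $M=X^d_U-X^d_{U\cap W}$. Every edge of $M$ meets $\mathcal E$, so the total edge weight of $M$ is w.h.p. at most $|\mathcal E|\Delta\le n\kappa^{-3}$. This is at most $|S|/\kappa$ when $|S|>n/\kappa^2$. Together with (7.3), this shows that Lemma 6.2 applies to $M$ with $a=4/\kappa$. So $\rho(M)\le6\sqrt{\Delta/\kappa}$. It remains to note that $X^d_{U\cap W}-Q_U=(X^d_W-Q)_U$. ∎

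**Proof of Lemma 5.4.** Call $u$ *bad* if $\widehat D_u<D_u/(1+\epsilon)$ or $y_u>\epsilon\kappa$. Let $U$ be the set of the other, *good*, vertices.

*Step 1: bad vertices are rare.* Let $S$ be a set of bounded size $s$. If $u\in S$ is bad, then either $u$ has fewer than $D_u/(1+\epsilon)$ neighbours outside $S$, or $\sum_{v\notin S}Y_{uv}>\epsilon\kappa/2$. These events are independent for distinct $u\in S$, and independent of the edges inside $S$. By Lemma 6.3, each has probability at most
$$e^sn^{-h(1/(1+\epsilon))}+\Big(\frac{2eb}{\epsilon\kappa}\Big)^{\epsilon\kappa^2/2}\le n^{-c}$$
for large $n$. Here $c\in(0,1)$ does not depend on $s$, and we used $\kappa^2\log\kappa=\Omega(\log n)$. In particular, $|V\setminus U|\le n^{1-c/2}$ w.h.p.

Choose a constant $T\ge2$ with $h(1/T)>1-c/2$. Call $u$ *very bad* if $\widehat D_u<D_u/T$. For this property, the corresponding event has probability at most $n^{-1+c/2}$.

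*Step 2: edges between good vertices.* The row sums of $X^d_U$ are at most $(1+\epsilon)^2\epsilon\kappa\le2\epsilon\kappa$. Moreover $X_U=\Theta X^d_U\Theta$ for a diagonal matrix $\Theta$ with entries in $[1,1+\epsilon]$. Lemmas 5.1 and 5.3 and (7.2) give $\rho(X_U-Q)\le C\sqrt\epsilon$ w.h.p.

*Step 3: edges of tiny weight.* Write $Y=Y'+Y''$, where $Y'$ contains the pairs with $w_{uv}\le\log^{-8}n$. The variances in each row of $Y'$ sum to at most $b\log^{-8}n$. So Lemma 6.4 gives $\rho(Y'-\mathbb EY')\le\log^{-3}n$ w.h.p.

By (7.1), w.h.p. no vertex with $D_u\ge20\log n$ is low. Hence $\Gamma=\operatorname{diag}(\gamma)$ has norm at most $20\log n$. By (7.2),
$$\rho\big(\Gamma(Y'-Y'_U)\Gamma\big)\le400\log^2n\,\big(2\log^{-3}n+2bn^{-c/4}\big)\to0.$$

*Step 4: the remaining edges.* It remains to treat $\Gamma(Y''-Y''_U)\Gamma$. Let $\mathcal G$ be the graph of $Y''$. Its edge probabilities are $Q_{uv}/w_{uv}\le b\log^8n/n$.

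Consider a fixed graph with $s$ vertices and $r$ edges, of which $i$ vertices are marked. By Step 1, the expected number of its copies in $\mathcal G$ with all marked vertices bad is at most $n^{s-r-ci}\log^{O(1)}n$. Put $m_0=\lceil1/c\rceil$. Then w.h.p. the following hold in $\mathcal G$:

1. There is no copy of $K_{2,3}$.
2. Every ball of radius $2$ contains at most $m_0$ bad vertices.
3. No very bad vertex has another bad vertex within distance $2$.

For property 2, count trees of bounded size with $m_0+1$ marked vertices. For property 3, the expected number of offending paths is at most $n\cdot n^{-1+c/2}\cdot n^{-c}\log^{O(1)}n\to0$.

Call an edge $uv$ of $\mathcal G$, with $u$ bad, *shared* if $v$ is bad or has a second bad neighbour in $\mathcal G$. By properties 1 and 2, each vertex lies on at most $3m_0$ shared edges. By property 3, no shared edge has a very bad endpoint, so its entry in $X$ is at most $T^2/\kappa$. The shared edges therefore contribute a matrix of norm at most $3m_0T^2/\kappa\to0$.

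Every other edge of $\mathcal G$ at a bad vertex leads to a good vertex with no other bad neighbour. These edges form the required stars. ∎

**Proof of Lemma 5.5.** Let $x=\min\{1,j/D_u\}$ and $\Sigma=\sum_vA_{uv}\theta_v$. Since $z^{\theta}\le1+z\theta$ for $\theta\in[0,1]$,
$$\mathbb E\big[x^{\widehat D_u}z^{\Sigma}\big]\le\exp\Big(\sum_{v\ne u}p_{uv}(xz^{\theta_v}-1)\Big)\le\exp\big(1+(x-1)D_u+\beta zj/R\big).$$
Markov's inequality gives the claim with $D_uh(x)$ in place of $I(j)$. For fixed $j$, the quantity $D\,h(\min\{1,j/D\})$ is non-decreasing in $D$. So $D_uh(x)\ge I(j)$. ∎

**Proof of Lemma 5.6.** By a diagonal argument, it suffices to prove both assertions for large $n$ with an arbitrary constant $C$ in place of $C_n$.

*Case 1: $d<\log n$.* Here $J(1,1)=d-1-\log d\le\log n-\log\log n$, so $\Phi=1$. Assertion (i) is vacuous, and $(1,1)$ satisfies (ii).

*Case 2: $d\ge\log n$ and $\Phi$ is bounded.* A minimizing pair has $j\le\Phi^2$, which forces $d=\log n+O(\log\log n)$. For fixed $j$ and $k$ it follows that
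$$J(j,k)-\log n=d-\log n-j\log\log n+O(1).\tag{7.4}$$
By (3.2), along a subsequence there is an integer $i\ge1$ such that (7.4) tends to $+\infty$ for $1\le j<i$ and to $-\infty$ for $j=i$. Since $j/\sqrt k\ge\sqrt j$, we get $\Phi=\sqrt i$. The pairs in (i) have $j<i$, so (i) holds. The pair $(i,i)$ satisfies (ii).

*Case 3: $d\ge\log n$ and $\Phi\to\infty$.* Define $\delta>0$ by $(1+\delta)^2=1+\epsilon$. Given $k\le j$, put $j'=\lfloor(1+\delta)j\rfloor$ and $k'=\lceil k/(1+\delta)\rceil$. Then $k'\le j'$ and $j'/\sqrt{k'}<(1+\epsilon)j/\sqrt k$. We claim that, for some constant $j_0$, all $j\ge j_0$ and large $n$,
$$J(j,k)\le\log n+Ck\quad\Longrightarrow\quad J(j',k')+Ck'\le\log n-\log\min\{j',\log n\}.\tag{7.5}$$

Indeed, there is a constant $C'$ such that, for all $k\ge1$,
$$\tfrac12k'\log k'+Ck'\le\tfrac12k\log k-(C+1)k+C'.$$
If $j'\le d$ and $j_0$ is large enough, then
$$I(j)-I(j')=\int_j^{j'}\log\frac dx\,dx\ge\frac{(j'-j)^2}{2j'}\ge C'+\log j',$$
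and (7.5) follows. If $j'>d$, then $I(j')=0$, and
$$J(j',k')+Ck'\le\min\{\log n-k,\ \tfrac12k\log k\}+C'\le\log n-\log\log n .$$
This proves the claim.

A minimizing pair has $j\ge\Phi\ge j_0$ and $k\le3\ell\le\log n$. Applying (7.5) to it gives (ii).

Suppose that $(j,k)$ violates (i). If $j\ge j_0$, then $(j',k')$ is admissible with ratio smaller than $\Phi$, which is impossible. If $j<j_0$, apply (7.5) to $(j_0,k)$, using that $I$ is non-increasing. This gives $\Phi\le(1+\epsilon)j_0$, which is false for large $n$. ∎

**Proof of Lemma 5.7.** Consider independent trials with success probabilities at most $p\le1/2$ and total mean $\mu$. Let a subfamily have mean $\mu'\ge ip$. The probability of exactly $i$ successes, all in the subfamily, is at least
$$e^{-\mu-\mu p}(\mu'-ip)^i/i!.\tag{7.6}$$
To see this, use $1-x\ge e^{-x-x^2}$ on $[0,1/2]$ and sum over ordered tuples of distinct trials.

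For the light neighbours of a light vertex $u$, we have $\mu\le\kappa/2$, $p=b\kappa/n$ and $\mu'=\kappa/(2m)-O(\kappa/n)$. So if $k,\kappa\le\log^2n$, the condition on light neighbours in $\mathcal S_u$ has probability at least
$$(1-o(1))\,e^{-\kappa/2}(\kappa/2m)^k/k!.\tag{7.7}$$
The number of heavy neighbours is independent of this event and has mean $d-\kappa/2$.

If $d\le\log^2n$, apply (7.6) to the heavy neighbours with $i=j-k$ and $p=2bd/n$. Multiplying by (7.7) gives
$$q(j,k)\ge(1-o(1))\,\pi(j)\binom jk(2mR)^{-k}\Big(1-\frac1{2R}\Big)^{j-k}.$$
This implies (5.1). Taking $j=\lfloor d\rfloor$, for which $\pi(j)\ge1/(4\sqrt d)$, gives (5.2) in this range.

If $d>\log^2n$, then $k\le\sqrt d$ in (5.2). By Chebyshev's inequality, $u$ has at most $d+2\sqrt d$ heavy neighbours with probability at least $3/4$. Together with (7.7), this gives (5.2).

Now let $Z$ count the light vertices satisfying $\mathcal S_u(j,k)$, and assume that $nq(j,k)\to\infty$. By Lemma 6.5, $Z\ge\mathbb EZ/4$ w.h.p. It suffices to show that, given the edges at such a vertex $u$, the extra requirement on its neighbours fails with probability $o(1)$, uniformly. Then only $o_P(\mathbb EZ)$ of the counted vertices fail it.

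Given these edges, the degree of a light neighbour has mean at most $d+1$ and variance at most $d$. It exceeds $(1+\epsilon)d$ with probability $o(1)$, and Markov's inequality settles the first requirement. It exceeds $d_+$ with probability at most $1/81$. By Lemma 6.5, applied to the graph without $u$, at least $k/2$ of the light neighbours do so with probability at most $2^k81^{-k/4}=(2/3)^k$. This settles the second requirement. ∎

### 7.1 Arbitrary edge weights

**Proof of Theorem 3.4.** (a) Here $\kappa\to\infty$. Since $\widehat D_{\rm av}/\overline D\to1$ in probability, $U$ consists of the vertices whose row sum in $X^d$ is at most a threshold $(1+o_P(1))\sqrt\kappa$. As $X^d\le X$ entrywise, Lemma 5.2 gives $|V\setminus U|=O_P(n/\kappa)$. Now apply Lemma 5.3 with $\Delta=2\sqrt\kappa$, together with Lemma 5.1 and (7.2).

(b) Let $\kappa\le\kappa_0$ for a constant $\kappa_0$. Put $\alpha=\min_i\alpha_i$ and $\beta=\min\{\alpha/4,1/(2b\kappa_0)\}$. For each community $i$, fix a set $S_i$ of $\lfloor\beta n\rfloor$ of its light vertices.

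Each community $j$ has at least $\alpha n/4$ light vertices outside $S_i$. Independently, each of them has no neighbour in $S_i$ with probability at least $1-b\kappa\beta\ge1/2$. So w.h.p., for all $i$ and $j$, the set $T_{ij}$ of those with no such neighbour has size at least $\alpha n/10$.

By scaling we may assume that $\rho(P')=1$. The entries of $P'$ on some block $(i,j)$ then have modulus at least $1/n$. Since $\mathbf 1_{S_i}^TM\mathbf 1_{T_{ij}}=0$,
$$\rho(M-P')\ge\sqrt{|S_i||T_{ij}|}/n,$$
which is bounded away from zero. ∎

### 7.2 Inflated degrees

**Proof of Theorem 3.3.** (a) The hypothesis says that $\kappa^2\gg\min\{d,\ell\}$. By Lemmas 5.1 and 5.3, with $U=V$, it suffices to show that the largest row sum of $X^d$ is $o_P(\kappa)$. Every row sum is at most $R=d/\kappa$, which settles the case $\kappa^2\gg d$.

Suppose that $\kappa^2\gg\ell$, and fix $\epsilon>0$. We have $\gamma^d_v\to1$ in probability, uniformly in $v$. Also $\gamma_v^d\le2$ unless $v$ is low, and $\gamma_v^d\le D_v$ always. By (7.1), $\mathbb E|\gamma^d_v-1|\to0$ uniformly. So the event $\mathcal A=\{\sum_v\gamma^d_v\le2n\}$ holds w.h.p.

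Fix $u$, and for $v\ne u$ put
$$\theta_v=\frac d{(\widehat D_v-A_{uv})\vee d}.$$
These numbers lie in $[0,1]$ and are independent of the edges at $u$. Let $\mathcal A_u$ be the event that $\sum_{v\ne u}p_{uv}\theta_v\le4bD_u/R$. Since $\theta_v\le2d\gamma^d_v/D_v$, we have $\mathcal A\subset\mathcal A_u$.

The sum of row $u$ is at most $R\Sigma/(\widehat D_u\vee d)$, where $\Sigma=\sum_vA_{uv}\theta_v$. If it exceeds $\epsilon\kappa$, then $k=\lceil\Sigma\rceil$ satisfies $k>\epsilon\kappa^2$ and $\widehat D_u\le Rk/(\epsilon\kappa)$. Condition on the edges not at $u$, and apply Lemma 5.5 with $\beta=4b$, $z=\epsilon\kappa$ and $s=k-1$. The probability that $\mathcal A_u$ holds and that the row sum exceeds $\epsilon\kappa$ is at most
$$\sum_{k>\epsilon\kappa^2}e^{1+4bk}(\epsilon\kappa)^{1-k}\le\sum_{k>\epsilon\kappa^2}\kappa^{-k/2}=o(1/n),$$
because $\kappa^2\log\kappa\gg\log n$. A union bound over $u$ finishes the proof.

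(b) Now $\kappa^2=O(\min\{d,\ell\})$. By Theorem 3.4(b), we may assume that $\kappa\ge1$. Put $k=\lfloor\min\{d,\ell\}/2\rfloor$, which tends to infinity. Three events, none of which involves $F$ or $P'$, hold w.h.p.

1. Some vertex $u$ of degree at most $d_+$ has at least $k/2$ neighbours of degree at most $d_+$. Indeed, (5.2) with $m=1$ gives $nq(d_+,k)\ge n^{1/2-o(1)}$, so Lemma 5.7 applies.
2. For each $i$, the set $T_i$ of light vertices of community $i$ with degree at least $d_+$ has size at least $c_1n$, for a constant $c_1>0$. Indeed, a light vertex's degree has mean at least $d-1$ and variance at least $(d-1)/2$, so this follows from the central limit theorem and Lemma 6.5.
3. There are at most $n\kappa$ edges between light vertices. This follows from Lemma 6.3, since their expected number is at most $n\kappa/4$.

Scale so that $\rho(P')=1$. Since $P'$ is block-constant, its rows have norm $O(n^{-1/2})$. Its entries on some block $(i,j)$ have modulus at least $1/n$. If $\rho(M-P')>c_1/2$, we are done. Otherwise,
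$$2n\kappa F(d_+,d_+)\ge\mathbf 1_{T_i}^TM\mathbf 1_{T_j}\ge\frac{|T_i||T_j|}n-\frac{c_1}2\sqrt{|T_i||T_j|}\ge\frac{c_1^2n}2,$$
where the first inequality uses the monotonicity of $F$.

By monotonicity again, row $u$ of $M$ has at least $k/2$ entries that are at least $c_1^2/(4\kappa)$. Therefore
$$\rho(M-P')\ge\frac{c_1^2\sqrt{k/2}}{4\kappa}-O(n^{-1/2}).$$
This is bounded away from zero, because $\kappa=O(\sqrt k)$. ∎

### 7.3 Evaluation of $\Phi$

Every admissible pair has $k\le(2+o(1))\ell$. For $d\ge\log n$, the pair $(\lceil d\rceil,\lfloor2\ell\rfloor)$ is admissible. If $d\gg\log n$, admissibility also forces $j\ge(1-o(1))d$. This gives the first row of the table.

If $d=c\log n$ with $c>1$, admissibility forces $j=\Omega(d)$. A minimizer therefore has $k\asymp\ell$. Writing $j=xd$ and $k=2y\ell$, the constraint for $x\le1$ becomes $ch(x)+y\le1+o(1)$. This gives the second row.

If $d=\log n+\log^an$, the constraint for $j\le d$ reads
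$$\log^an+\tfrac12k\log k\le j\log(ed/j).$$
Taking $k=\lfloor T\rfloor$ and $j$ a large multiple of $k$ shows that $\Phi^2=O(T)$. A minimizer has $j\le\Phi^2$, while the constraint forces $j=\Omega(T)$. So $j$ and $k=j^2/\Phi^2$ are both of order $T$, and the constraint becomes
$$T+ak/2\le(1-a+o(1))j.$$
The ratio $j^2/k$ is then smallest at $k\sim2T/a$ and $j\sim2T/(1-a)$. This respects $k\le j$ asymptotically when $a\ge1/2$. For $a\le1/2$, the minimum is at $j\sim k\sim2T/(2-3a)$. This gives the third and fourth rows.

The last row follows from (7.4).

## 8 Future research

### 8.1 Beyond the leading eigenvectors

Theorem 3.2(b) does not rule out informative eigenvectors deeper in the spectrum. Nor does it rule out information in entries of size $o(n^{-1/2})$, which [9] observes on the political blogs network. It would be interesting to know how far beyond $\overline D=\lambda d\,\Phi$ either survives.

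### 8.2 Choosing the inflation level

The matrices in Theorems 3.3(a) and 3.4(a) use the lower bound $d$. We do not know whether a level chosen from the data attains both ranges for all degree sequences.
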